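# The Ergodic Optimal Control Problems for Periodic Mean-Field Systems on the Torus with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much information about the population $N$ agents need in order to realize the value of an ergodic mean-field control problem with periodic coefficients. The agents move on a torus with nondegenerate additive noise, a smooth pairwise interaction and an unconstrained drift control of quadratic cost. The mean-field cost is Lipschitz and need not be convex. We first prove, without any stability assumption, that agents who observe only their own paths come within $O(1/\log N)$ of the mean-field value. Then we let a coordinator broadcast at rate $R$. We assume that the optimal periodic measure is smooth, satisfies a second-order expansion and growth condition, and is hyperbolic under its optimal feedback. Let $h$ be the sum of its positive Floquet exponents. For $R>h$ the loss is at most $O(\log N/N)$. For $R<h$ the smallest loss, over all nonlinear and history-dependent strategies, is exactly of order $1/\log N$. Finally, the threshold is computed for oscillators with periodic coupling.

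## 1. Introduction

The linear-quadratic (LQ) control of mean-field stochastic systems was developed by Yong [2] in 2013. An ergodic LQ problem was solved through invariant measures by Mei, Wei and Yong [3] in 2021, and periodic coefficients were treated by Sun and Yong [4] in 2024. In 2025 Wu and Zhang [1] combined these directions. They expressed the ergodic value of a periodic mean-field LQ problem through a periodic measure and described all optimal periodic feedbacks. In their description the gain acting on the mean may be any stabilizer, once the offset is adjusted. So the feedback on the mean serves only to hold the population on the periodic measure.

In a population of $N$ agents this feedback requires a measurement of the whole population, which a single agent does not have. The usual remedy, found in Huang, Caines and Malhamé [5] in 2012, is to replace the measurement by its precomputed limit. On an infinite horizon this can fail: Wang, Zhang and Zhang [6] showed in 2020 that such a law stabilizes an LQ population only under a Hurwitz condition. Jackson and Lacker [7] obtained sharp bounds in 2023 on the loss caused by observing only one's own state. Their main results concern convex costs, a finite horizon and uncoupled dynamics, and they point to coupled dynamics as a harder case.

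More is known when every agent observes all the others. Cardaliaguet and Masoero [8] developed a weak KAM theory for the nonconvex ergodic problem in 2020. Cardaliaguet, Daudin, Jackson and Souganidis [9] proved an algebraic rate in $N$ on finite horizons in 2023. Bayraktar and Jian [10] proved rates uniform in the horizon for LQ systems in 2026.

On the other hand, the data-rate theorems of Tatikonda and Mitter [11], Nair and Evans [12], and Nair, Evans, Mareels and Moran [13], all from 2004, concern a single plant. They identify the critical rate for stabilization with the sum of the unstable exponents. Their lower bounds do not apply to a population, because the agents have sensors of their own which together observe the entire state.

We study a nonlinear, nonconvex, coupled population on a torus, with additive noise and a control acting on every coordinate. Let $V$ be the ergodic mean-field value. Let $V_N(R)$ be the best cost when each agent sees its own path and a public broadcast of rate $R$. Theorem 4.1 states that, for a smooth pairwise interaction and a Lipschitz cost,
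$$V-KN^{-\alpha}\le V_N(R)\le V_N(0)\le V+\frac K{\log N}$$
for some $\alpha>0$. Thus the mean-field value is always reached in the limit without communication. Theorem 4.4 assumes in addition a smooth, nondegenerate and hyperbolic optimal periodic measure, whose positive Floquet exponents have sum $h$. For large $N$ it gives
$$V_N(R)-V\le \frac{K\log N}{N}\quad\text{if }R>h,\qquad\qquad V_N(R)-V\ge \frac{c}{\log N}\quad\text{if }R<h.$$
We know of no earlier result of either kind for nonlinear interacting diffusions. Our model does not contain that of [1], which is set in $\mathbb R^n$ and allows multiplicative noise.

Two new arguments are needed. For the first theorem, we build a control of bounded cost, using only an agent's own path, which squares the deviation of the population from the uniform law. Using it once every $\log N$ units of time is enough. For the second, we compare two copies of the population that receive the same messages. Exchanging agents between the copies shows that cheap local controls can barely react to their difference.

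The other ingredients are adapted from earlier work. They are the relative entropy method for propagation of chaos (see Jabin and Wang [14]), the quantizers of [11, 12, 13], and the identity between minimal stabilizing energy and unstable exponents (see Braslavsky, Middleton and Freudenberg [15]).

Section 2 formulates the problem and collects the tools. Section 3 studies the particle system over long times and constructs the squaring control. Section 4 proves the two theorems, and Section 5 gives an example.

## 2. Notation and Control Problem

Let $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$, and fix $\tau>0$ and an integer $s>d/2+3$. We use the following notation.

- $\mathcal P$ is the set of probability measures on $\mathbb T$, with the 1-Wasserstein distance $w_1$. The uniform law is $\lambda$, and densities are taken with respect to $\lambda$.
- $\|\nu\|_\sigma^2=\sum_n(1+|n|)^{-2\sigma}|\hat\nu(n)|^2$ and $\|\cdot\|=\|\cdot\|_s$. The distributions of zero mass with $\|\nu\|<\infty$ form the Hilbert space $H$.
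- $U$ is an $\mathbb R^d$-valued variable with a smooth compactly supported density, which is uniform modulo $2\pi\mathbb Z^d$. For instance, add an independent smooth bump variable to a uniform point of the cube.
- $K$ is a generic constant, independent of $N$, of the initial positions and of the control being estimated.

For $m,m'\in\mathcal P$, Sobolev embedding and mollification of the test function give
$$\|m-m'\|\le Kw_1(m,m'),\qquad w_1(m,m')\le K\|m-m'\|^{1/s}.\tag{2.1}$$

Given a kernel $k(t,x,y)\in\mathbb R^d$, write $k_tm(x)=\int k(t,x,y)m(dy)$. The state equation is
$$dX^i_t=\big(k_tm^N_t(X^i_t)+u^i_t\big)dt+dW^i_t,\qquad X^i_0=x^i,\qquad m^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\tag{2.2}$$
with independent $d$-dimensional Brownian motions $W^i$. An admissible control is a weak solution of (2.2) with progressively measurable $u^i$ such that $\mathbb E\int_0^T|u^i_t|^2dt<\infty$ for all $T$. Its cost is
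$$J_T(u)=\mathbb E\int_0^T\Big(\frac1{2N}\sum_i|u^i_t|^2+F(t,m^N_t)\Big)dt,\qquad \mathcal E_N(u)=\varliminf_{T\to\infty}\frac1TJ_T(u).$$

**Definition 2.1.** Let $R\ge0$. At each time $n\tau$, a coordinator broadcasts a message of $\lfloor (n+1)R\tau/\log2\rfloor-\lfloor nR\tau/\log 2\rfloor$ bits. An admissible control has *rate $R$* if there is an $\mathscr F_0$-measurable real random seed $\xi$ such that:

1. each message is a measurable function of $\xi$ and the past paths of all agents;
2. each $u^i$ is a progressively measurable functional of $\xi$, the path of $X^i$ and the messages received so far.

These functionals may depend on $i$ and $N$. The messages of $T/\tau$ consecutive periods can take between $\frac12e^{RT}$ and $2e^{RT}$ values. For $R=0$ nothing is sent.

**Problem (BC-MFE).** Determine, for large $N$, the infimum $V_N(R)$ of $\mathcal E_N(u)$ over all controls of rate $R$.

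We write the limiting problem in Fokker–Planck form. A *flow* is a weakly continuous curve $m_t\in\mathcal P$, together with vector measures $j_t\ll m_t$, such that $\partial_tm=\frac12\Delta m-\operatorname{div}j$ and the running cost
$$L(t,m_t,j_t)=\frac12\int\Big|\frac{dj_t}{dm_t}-k_tm_t\Big|^2dm_t+F(t,m_t)$$
is locally integrable. The mean-field value $V$ is the infimum of $\varliminf_{T\to\infty} T^{-1}\int_0^TL\,dt$ over all flows.

**Assumptions.**

**(A1)** The kernel $k$ is smooth and $\tau$-periodic. The cost $F$ is measurable, bounded, $\tau$-periodic, and $w_1$-Lipschitz uniformly in $t$.

**(A2)** There are smooth $\tau$-periodic functions $\mu>0$, $\varphi$ and $F'$, with $\mu_t\in\mathcal P$, such that
$$F(t,m)=F(t,\mu_t)+\langle m-\mu_t,F'_t\rangle+O(\|m-\mu_t\|^2)$$
uniformly in $(t,m)$, and
$$\begin{aligned}&\partial_t\mu=\tfrac12\Delta\mu-\operatorname{div}\big(\mu(k_t\mu-\nabla\varphi)\big),\\
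&\partial_t\varphi+\tfrac12\Delta\varphi-\tfrac12|\nabla\varphi|^2+k_t\mu\cdot\nabla\varphi+\int k(t,y,\cdot)\cdot\nabla\varphi_t(y)\,\mu_t(dy)+F'_t=0.\end{aligned}\tag{2.3}$$
The flow in the first equation has ergodic cost $V$. For some $\kappa>0$, the mean-field value is still $V$ when $F$ is replaced by $F-\kappa\|m-\mu_t\|^2$.

**(A3)** Let $\Psi(t,r)$ be the evolution family on $H$ generated by
$$\mathcal L_t\nu=\tfrac12\Delta\nu-\operatorname{div}\big(\nu(k_t\mu_t-\nabla\varphi_t)\big)-\operatorname{div}(\mu_t\,k_t\nu).$$
The compact operator $\Psi(\tau,0)$ has no eigenvalue of modulus one.

Adding a constant, we assume $F\ge0$. In (A2), $\mu$ is the optimal periodic measure, $-\nabla\varphi$ is its feedback, and (2.3) is the usual optimality system. The last condition of (A2) is a quadratic growth condition. If the rest of (A2) holds, it can be enforced by adding an arbitrarily small multiple of $\|m-\mu_t\|^2$ to $F$.

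The operator $\mathcal L_t$ linearizes the population dynamics with the feedback held fixed. With the eigenvalues $\rho$ of $\Psi(\tau,0)$ counted by algebraic multiplicity, put
$$h=\frac1\tau\sum_{|\rho|>1}\log|\rho|.$$

We recall the Floquet decomposition under (A3); see [16, Chapter 7]. Let $\Pi_t$ be the spectral projection of $\Psi(t+\tau,t)$ for the eigenvalues outside the unit disc, and let $d_+<\infty$ be its rank. For some $c>0$ and all $t>r$,
$$\|\Psi(t,r)(I-\Pi_r)\nu\|\le Ke^{-c(t-r)}\min\big\{\|\nu\|,\ (t-r)^{-1/2}\|\nu\|_{s+1}\big\}.\tag{2.4}$$
There are a smooth $2\tau$-periodic function $e_t:\mathbb T\to\mathbb R^{d_+}$ and a real matrix $\Lambda$ with the following properties. The map $\nu\mapsto\langle\nu,e_t\rangle$ on $H$ has the same kernel as $\Pi_t$. Along solutions of $\dot\nu=\mathcal L_t\nu$, the vector $z=\langle\nu,e_t\rangle$ solves $\dot z=\Lambda z$. The eigenvalues of $\Lambda$ have positive real parts, and $\operatorname{tr}\Lambda=h$. Since the components of $e_t$ are linearly independent modulo constants, the $d_+\times d_+$ matrix
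$$\Sigma_t=2\int\nabla e_t\,\nabla e_t^\top d\mu_t$$
is uniformly positive definite.

We also use three standard facts. Here $\mathcal H$ denotes relative entropy.

- $\mathbb E_QY\le \mathcal H(Q|P)+\log\mathbb E_Pe^Y$ for bounded $Y$.
- If $\xi_i$ are independent centered vectors in a Hilbert space and $\|\xi_i\|\le c_i$, then $\mathbb P(\|\sum\xi_i\|\ge r)\le2\exp(-r^2/(2\sum c_i^2))$ (Pinelis [17]). Hence
$$\mathbb E\exp\Big(\frac{\|\sum\xi_i\|^2}{4\sum c_i^2}\Big)\le3.\tag{2.5}$$
- If $\mathbf W$ is a $P$-Brownian motion and $\mathcal H(Q|P)<\infty$, there is a progressively measurable $\psi$ such that $\mathbf W-\int\psi\,dt$ is a $Q$-Brownian motion and $\frac12\mathbb E_Q\int|\psi|^2dt\le\mathcal H(Q|P)$. This is Föllmer's drift; see [18].

By Itô's formula,
$$dm^N=\big(\tfrac12\Delta m^N-\operatorname{div}j^N\big)dt+dM,\tag{2.6}$$
where $j^N=\frac1N\sum_i(k_tm^N(X^i)+u^i)\delta_{X^i}$ and $\langle M_t,f\rangle=\frac1N\sum_i\int_0^t\nabla f(X^i)\cdot dW^i$. In the norm $\|\cdot\|_{s-2}$, the quadratic variation of $M$ grows at rate at most $K/N$. The exponential inequality for continuous Hilbert-valued martingales [19] gives
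$$\mathbb P\Big(\sup_{t\le T}\|M_{t_0+t}-M_{t_0}\|_{s-2}>K\sqrt{T\log N/N}\Big)\le N^{-3}.\tag{2.7}$$

Under (A2), put $w^i=u^i+\nabla\varphi(X^i)$ and $\nu=m^N-\mu$. Then
$$d\nu=\Big(\mathcal L_t\nu-\operatorname{div}(\nu\,k_t\nu)-\frac1N\sum_i\operatorname{div}(w^i\delta_{X^i})\Big)dt+dM.\tag{2.8}$$
The next estimate replaces the completion of squares in [1].

**Proposition 2.2.** *Assume (A1) and (A2). Every admissible control satisfies*
$$\Big|J_T(u)-VT-\mathbb E\int_0^T\frac1{2N}\sum_i|w^i_t|^2dt\Big|\le K\Big(1+\mathbb E\int_0^T\|\nu_t\|^2dt\Big).$$

*Proof.* The running cost plus the drift of the bounded process $\langle m^N_t,\varphi_t\rangle$ equals $\frac1{2N}\sum_i|w^i|^2+\mathcal R(t,m^N_t)$, where
$$\mathcal R(t,m)=F(t,m)+\big\langle m,\ \partial_t\varphi+\tfrac12\Delta\varphi-\tfrac12|\nabla\varphi|^2+k_tm\cdot\nabla\varphi\big\rangle.$$
By (2.3), the linear term of $\mathcal R(t,\cdot)$ at $\mu_t$ vanishes. Hence $|\mathcal R(t,m)-\mathcal R(t,\mu_t)|\le K\|m-\mu_t\|^2$. The same computation along $\mu$ shows that $\mathcal R(t,\mu_t)$ has mean $V$ over a period. ∎

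## 3. Long time behavior of the particle system

Only (A1) is assumed in this section. We begin with two operations on flows. For $T\in\tau\mathbb N$ with $T\ge2\tau$, let $v_T$ be the infimum of $\int_0^TL\,dt$ over flows with $m_0=m_T=\lambda$. Let $\chi_\varepsilon$ be a standard mollifier.

**Lemma 3.1.** *Assume (A1).*

*(i) We have $VT\le v_T\le VT+K$, and every flow on $[0,T]$ satisfies*
$$v_T\le\int_0^TL\,dt+K\int_{[0,\tau]\cup[T-\tau,T]}(1+L)\,dt.\tag{3.1}$$

*(ii) Let $m_t\in\mathcal P$ and $Z_t\in H$ be continuous, with $\partial_t(m-Z)=\frac12\Delta(m-Z)-\operatorname{div}j$ and $L=L(t,m_t,j_t)$ integrable. If $0<\varepsilon<1/2$ and $|Z*\chi_\varepsilon|\le\varepsilon/2$, then*
$$m^\varepsilon=(1-\varepsilon)(m-Z)*\chi_\varepsilon+\varepsilon,\qquad j^\varepsilon=(1-\varepsilon)j*\chi_\varepsilon$$
*is a flow with $m^\varepsilon\ge\varepsilon/2$ and running cost at most $L+K\sqrt\varepsilon(1+L)$.*

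*Proof.* (i) Let $a(t)$ equal $1$ at $0$ and $T$, vanish on $[\tau,T-\tau]$, and be affine on the two remaining intervals. Translate $(m_t,\ j_t+\dot a(t)Um_t)$ by $a(t)U$ and average over $U$. The result is a flow from $\lambda$ to $\lambda$ which agrees with $(m,j)$ on $[\tau,T-\tau]$. Since $\int|dj/dm|^2dm$ is jointly convex and $k$ is bounded, its running cost is at most $K(1+L)$. This proves (3.1).

Take a flow of ergodic cost $c$ and average (3.1) over the windows $[n\tau,n\tau+T]$. This gives $v_T\le cT+K(1+c)$, so $v_T\le VT+K$. Repeating a flow from $\lambda$ to $\lambda$ periodically gives $VT\le v_T$.

(ii) The Fokker–Planck equation follows by linearity. We have $m^\varepsilon=(1-\varepsilon)m*\chi_\varepsilon+r$ with $\varepsilon/2\le r\le3\varepsilon/2$, so $w_1(m^\varepsilon,m)\le K\varepsilon$. Writing $j=(k_tm+u)m$, we get
$$j^\varepsilon-m^\varepsilon k_tm^\varepsilon=(1-\varepsilon)(um)*\chi_\varepsilon+O(\varepsilon)\,m*\chi_\varepsilon+O(1)\,r.$$
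In $L^2$ with weight $1/m^\varepsilon$, the three terms have norms at most $(\int|u|^2dm)^{1/2}$, $K\varepsilon$ and $K\sqrt\varepsilon$. The cost bound follows. ∎

Consequently, even complete information cannot do much better than $V$.

**Proposition 3.2.** *Assume (A1), and let $\alpha=1/(10(s+d+1))$. Every admissible control satisfies $\mathcal E_N(u)\ge V-KN^{-\alpha}$.*

*Proof.* We may assume that $N$ is large and $\mathcal E_N(u)\le V$. Put $T=\tau\lceil N^{1/8}\rceil$ and $\varepsilon=N^{-2\alpha}$. On a window $[t_0,t_0+T]$ with $t_0\in\tau\mathbb N$, let $Z_t=\int_{t_0}^te^{(t-r)\Delta/2}dM_r$. Integration by parts gives
$$\sup_t\|Z_t\|\le K(1+T)\sup_t\|M_t-M_{t_0}\|_{s-2}.$$
By (2.7), this is at most $N^{-1/4}$ with probability at least $1-N^{-3}$. On that event, $|Z*\chi_\varepsilon|\le K\varepsilon^{-s-d}N^{-1/4}\le\varepsilon/2$.

By (2.6), Lemma 3.1(ii) then applies pathwise to $(m^N,j^N)$. By Jensen's inequality, $L(t,m^N,j^N)$ is at most the running cost of the agents. Apply (3.1) to the smoothed flow, take expectations, and average over $t_0$. We obtain
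$$(1-N^{-3})VT\le\big(\mathcal E_N(u)+K\sqrt\varepsilon\big)T+K.\qquad∎$$

Our strategies are assembled from *local rules*. Such a rule starts at a multiple of $\tau$, which we take as time $0$, and gives agent $i$ the control $a(t,X^i_t,X^i_0,U^i)$. The $U^i$ are fresh independent copies of $U$, drawn from the seed. The function $a$ is bounded and Lipschitz in the current position, with bounds that are square integrable in $t$. A rule lasting one period defines a map $\mathcal M:\mathcal P\to\mathcal P$, which sends the initial law of the associated McKean–Vlasov equation to its law at time $\tau$.

Let $(m,j)$ be a flow of duration $T$ starting at $\lambda$, for which $j/m$ has the bounds just described. To *play* this flow means to use the control $U^i/\tau-k_t\lambda$ for one period, and then the feedback $j/m-k_tm$ for time $T$. We extend $m_t$ by $\lambda$ over the first period.

**Lemma 3.3.** *Assume (A1). There is $K_*$, independent of the rule, such that the following hold for deterministic initial positions. For a rule lasting one period,*
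$$\mathbb E\|m^N_\tau-\mathcal M(m^N_0)\|^2\le K_*/N.\tag{3.2}$$
*While a flow of duration $T$ is played,*
$$\mathbb E\|m^N_t-m_t\|^2\le K_*e^{K_*T}\big(N^{-1}+\|m^N_0-\lambda\|^2\big).\tag{3.3}$$

*Proof.* Let $m_t$ be any deterministic curve. Let $P$ be the law of the system, and let $\bar P$ be its law when $k_tm^N_t$ is replaced by $k_tm_t$. Under $\bar P$ the agents are independent. Put $\bar m_t=\mathbb E_{\bar P}m^N_t$. The entropy inequality, (2.5) and Girsanov's theorem give
$$\mathbb E\|m^N_t-\bar m_t\|^2\le\frac KN\big(1+\mathcal H(P_{[0,t]}|\bar P_{[0,t]})\big)\le\frac KN+K\int_0^t\mathbb E\|m^N_r-m_r\|^2dr.$$
By Gronwall's lemma,
$$\mathbb E\|m^N_t-m_t\|^2\le Ke^{Kt}\Big(N^{-1}+\sup_{r\le t}\|\bar m_r-m_r\|^2\Big).$$

For (3.2), take the McKean–Vlasov solution starting at $m^N_0$. Then $\bar m=m$.

For (3.3), take the flow being played. During the first period, $\bar m_t-\lambda$ is the convolution of $m^N_0-\lambda$ with a probability measure, so its norm is at most $\|m^N_0-\lambda\|$. At the end of that period each agent is uniform under $\bar P$. From then on $\bar m=m$. ∎

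The error in (3.3) may grow exponentially. The following proposition lets us remove it at bounded cost.

**Proposition 3.4.** *Assume (A1). There are two local rules, each lasting one period and using bounded controls, such that for all $m\in\mathcal P$,*
$$\|\mathcal M_1(m)-\lambda\|\le\tfrac12\|m-\lambda\|,\qquad\|\mathcal M_2(m)-\lambda\|\le K\|m-\lambda\|^2.$$

*Proof.* Both controls contain the term $-k_t\lambda$ throughout the period. If the population has law $\lambda+\nu_t$, the remaining interaction is $\eta_t=k_t\nu_t$. Write $\nu=\nu_0=m-\lambda$.

*Step 1: a fast random shift.* On a short interval $[0,\delta]$, add the control $U/\delta$. An agent starting at $y$ has position $X_t=X^0_t+I_t$, where
$$X^0_t=y+tU/\delta+W_t,\qquad I_t=\int_0^t\eta_r(X_r)dr.$$
By (2.1), $\|\nu_t\|\le\|\nu\|+K\int_0^t\|\nu_r\|dr$, and hence $\|\nu_t\|\le K\|\nu\|$. The same estimate holds on an interval where no control is added.

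In this step, $O(\cdot)$ refers to every fixed $C^p$ norm in the variables other than time. It is uniform in time, in $W$ and in small $\delta$. We have $\eta=O(\|\nu\|)$. Differentiating the equation for $I$ in $(y,U)$ gives
$$I_t=O(\delta\|\nu\|),\qquad I_t=I^0_t+O(\|\nu\|^2),\qquad\text{where } I^0_t=\int_0^t\eta_r(X^0_r)dr.$$
Insert this in $\eta_t(x)=\int\mathbb Ek(t,x,X_t)\,m(dy)-k_t\lambda(x)$. With $\nabla k$ the derivative in the last variable, we obtain
$$\eta_t(x)=\int\mathbb Ek(t,x,X^0_t)\,\nu(dy)+\int\mathbb E\big[\nabla k(t,x,X^0_t)I^0_t\big]\lambda(dy)+O(\|\nu\|^2).$$
This is a linear Volterra equation for $\eta$. Its solution has the form $\eta_t(x)=\int b_t(x,y')\nu(dy')+O(\|\nu\|^2)$, with a smooth kernel $b=O(1)$.

Let $\pi$ be the density of $U$. For small $\delta$ and fixed $(y,W)$, the map $U\mapsto U+I_\delta$ is a diffeomorphism. It carries $\pi$ to the density $\pi-\operatorname{div}_U(\pi I_\delta)+O(\delta^2\|\nu\|^2)$, supported in a fixed compact set. Translate by $y+W_\delta$, project to the torus, and average over $W$. The projection of $\pi$ is uniform. So the density of $X_\delta$ given $y$ is $1+q_0(x,y)$, where
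$$q_0=O(\delta\|\nu\|),\qquad q_0=\int p_0(x,y,y')\nu(dy')+O(\|\nu\|^2),\qquad p_0=O(\delta).\tag{3.4}$$
The kernel $p_0$ does not depend on $\nu$ and has mean zero in $x$. Since $\nu$ has zero mass, we may also take it to have mean zero in $y'$.

If nothing is added during the rest of the period, then $\|\nu_\tau\|\le K\delta\|\nu\|$. For small $\delta$ this gives the first rule.

*Step 2: cancelling the linear term.* For the second rule, follow the shift by a phase of length $\delta'$. We measure time, also in $k_t$, from the start of this phase.

Let $\mathcal A^\sigma$ be the Banach algebra of continuous functions of $(t,x,y,y')\in[0,\delta']\times\mathbb T^3$ with finite norm
$$\sum_{n,l,l'}(1+|n|)^\sigma(1+|l|)^s(1+|l'|)^s\sup_t|\hat f(t,n,l,l')|.$$
Integration against $\nu$ in $y$ or $y'$ has norm at most $\|\nu\|$ on this space. Define
$$\mathcal Df(t)=-\int_0^te^{(t-r)\Delta_x/2}\operatorname{div}_xf(r)\,dr.$$
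A computation on each Fourier mode shows that $\mathcal D:\mathcal A^1\to\mathcal A^2$ has norm at most $K$, and that $\mathcal D:\mathcal A^3\to\mathcal A^2$ has norm at most $K\delta'$.

Let $g(x,y)$ be small in $\mathcal A^2$, with mean zero in each variable. Put
$$g_t=\frac t{\delta'}g,\qquad v=\frac{\frac12\nabla_xg_t-\nabla_x\Delta_x^{-1}g/\delta'}{1+g_t}\in\mathcal A^1.$$
An agent that began the period at $y$ adds the feedback $v(t,\cdot,y)$, which is bounded and Lipschitz. This feedback is chosen so that $1+g_t$ solves the Fokker–Planck equation with drift $v$. The agent's conditional density is therefore $1+g_t+q_t$, where
$$q=e^{t\Delta_x/2}q_0+\mathcal D\big(qv+(1+g_t+q)k_t\nu_t\big),\qquad\nu_t=\int(g_t+q_t)(\cdot,y)\,(\lambda+\nu)(dy).\tag{3.5}$$

The part of $q$ that is linear in $\nu$ has a kernel $p(t,x,y,y')$ satisfying
$$p=e^{t\Delta_x/2}p_0+\mathcal D\Big(pv+(1+g_t)\,k_t\Big[g_t(\cdot,y')+\int p(t,\cdot,y'',y')\lambda(dy'')\Big]\Big).\tag{3.6}$$
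The linear part of $\nu_{\delta'}$ vanishes if
$$g(x,y')=-\int p(\delta',x,y,y')\lambda(dy).\tag{3.7}$$

Substitute (3.7) into (3.6). This gives a fixed-point equation for $p$ in the closed subspace of $\mathcal A^2$ consisting of real functions with mean zero in $x$ and in $y'$. Its right side is the sum of three parts:

- a constant of norm at most $K\delta$;
- a linear map of norm at most $K\delta'$, because $k_t$ is smoothing;
- terms of order at least two, whose Lipschitz constant on a small ball of radius $\rho$ is at most $K(\delta')\rho$.

Choose $\delta'<\tau/2$ with $K\delta'\le1/4$, and then choose $\delta<\tau/2$ small. The contraction principle gives a solution $p$ of norm $O(\delta)$, and (3.7) defines $g$.

Fix this $g$. After decreasing $\delta$ if necessary, the part of (3.5) that is linear in $q$ and independent of $\nu$ has norm at most $1/2$. The other terms are a source of size $O(\|\nu\|)$ and terms of order at least two in $(q,\nu)$. Thus, for small $\|\nu\|$, the contraction principle gives a solution $q$ of size $O(\|\nu\|)$. By uniqueness for the Fokker–Planck and McKean–Vlasov equations with Lipschitz drift, this solution gives the true conditional density.

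Subtracting (3.6), integrated against $\nu(dy')$, and using (3.4), we get $q=\int p\,\nu(dy')+O(\|\nu\|^2)$ in $\mathcal A^2$. By (3.7), $\|\nu_{\delta'}\|\le K\|\nu\|^2$. Nothing is added during the rest of the period, which changes the bound only by a constant factor. For $\|\nu\|$ bounded away from zero the claim is trivial. ∎

We call $\lceil\log_2N\rceil$ successive uses of the first rule a *reset*. By (3.2) and Minkowski's inequality, a reset started from any configuration ends with
$$\mathbb E\|m^N-\lambda\|^2\le K/N.\tag{3.8}$$
It costs at most $K\log N$.

## 4. Ergodic optimal control problem

We return to Problem (BC-MFE), first without communication.

**Theorem 4.1.** *Assume (A1). For all $N\ge2$ and $R\ge0$,*
$$V-KN^{-\alpha}\le V_N(R)\le V_N(0)\le V+\frac K{\log N}.$$

*Proof.* By Proposition 3.2, only the last inequality needs proof, and we may take $N$ large. Let $T$ be the largest multiple of $\tau$ with $e^{K_*T}\le N^{1/5}$.

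Choose a flow from $\lambda$ to $\lambda$ of duration $T$ and cost at most $v_T+1$. Smooth it by Lemma 3.1(ii), with $Z=0$ and $\varepsilon=T^{-2}$. The new flow $(m,j)$ still joins $\lambda$ to $\lambda$, and its cost is at most $VT+K$. The squared total variation of the original flux is at most $K(1+L)$. Hence the feedback $a=j/m-k_tm$ satisfies
$$\int_0^T\|a_t\|^2_{C^s}dt\le T^K.\tag{4.1}$$

A *cycle* consists of the second rule of Proposition 3.4, followed by playing $(m,j)$. It lasts $T+2\tau$ and always costs at most $T^K$. Call it *regular* if it starts with $\|m^N-\lambda\|\le N^{-1/5}$.

Condition on the past at the start of a regular cycle. By Proposition 3.4 and (3.2), its first period ends with $\mathbb E\|m^N-\lambda\|^2\le KN^{-4/5}$. By (3.3), during the rest of the cycle,
$$\mathbb E\|m^N_t-m_t\|^2\le KN^{-3/5}.$$
So the next cycle is regular with probability at least $1-KN^{-1/5}$. Moreover, by (2.1) and (4.1), the expected cost of the present cycle is at most
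$$VT+K+T^KN^{-3/10}+KTN^{-3/(10s)}\le VT+K.$$

An *epoch* consists of a reset followed by $\lceil\log N\rceil$ cycles. By (3.8), all its cycles are regular with probability at least $1-KN^{-1/5}\log N$. Its expected cost therefore exceeds $V$ times its length by at most $K\log N$. Its length is at least $(\log N)^2/K$. Repeating epochs gives the required control of rate $0$. ∎

Next we show that a broadcast of rate above $h$ can hold the population near the periodic measure.

**Proposition 4.2.** *Assume (A1)–(A3). If $R>h$, or if $h=0$ and $R\ge0$, then $V_N(R)\le V+K\log N/N$, where $K$ may depend on $R$.*

*Proof.* Choose $T_0\in2\tau\mathbb N$ large and put $A=e^{\Lambda T_0}$. We require that $\Psi(T_0,0)$ have norm at most $1/4$ on $\ker\Pi_0$, and that the image under $A$ of the unit ball contain the unit ball. A volume estimate then gives a subset $\mathcal C$ of the unit ball, with at most $9^{d_+}e^{hT_0}$ points, such that
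$$\min_{c\in\mathcal C}|A(z-c)|\le\tfrac14\qquad\text{whenever }|z|\le1.$$
If $R>h$ and $T_0$ is large, a point of $\mathcal C$ can be sent in time $T_0$. If $h=0$, then $d_+=0$ and nothing needs to be sent.

Start an epoch with a reset. Then play the flow
$$m_t=(1-t/\tau)\lambda+(t/\tau)\mu_0,\qquad j=\tfrac12\nabla m-\nabla\Delta^{-1}\partial_tm,\qquad 0\le t\le\tau.$$
Lengthening the reset by one period if necessary, we reach a time $t_0\in2\tau\mathbb N$ at which $\mathbb E\|\nu_{t_0}\|^2\le K/N$. The rest of the epoch consists of $N$ blocks $[t_n,t_{n+1}]$ of length $T_0$. Put
$$z_n=\langle\nu_{t_n},e_0\rangle,\qquad\ell_n=\max\big\{2^{-n}\ell_0,\ K_1\sqrt{\log N/N}\big\},$$
where the constants $\ell_0$ and $K_1$ are chosen below and $N$ is large.

At time $t_n$ all agents know a vector $c_n$ with $|c_n|\le\ell_n$. In block $n$ they use $u^i=(-\nabla\varphi+w)(t,X^i_t)$, where
$$w(t,x)=-\frac2{T_0}\nabla e_t(x)^\top\Sigma_t^{-1}e^{\Lambda(t-t_n)}c_n.$$
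Under the linear equation $\dot\nu=\mathcal L_t\nu-\operatorname{div}(\mu w)$, this control takes $z_n$ to
$$\hat z_{n+1}=A(z_n-c_n).$$
The coordinator knows $\hat z_{n+1}$ at time $t_n$. During the block it sends a point $c_{n+1}\in\ell_{n+1}\mathcal C$ minimizing $|A(\hat z_{n+1}-c_{n+1})|$. Initially $\hat z_0=c_0=0$.

Let $\eta=1/(4(1+|A|))$. We claim that, outside an event of probability $K/N$, for all $n\le N$,
$$|\hat z_n|\le\ell_n,\qquad|z_n-\hat z_n|\le\eta\ell_n,\qquad\|(I-\Pi_0)\nu_{t_n}\|\le K_0\ell_n.\tag{4.2}$$
For $n=0$ this follows from Chebyshev's inequality. We also discard the exceptional event of (2.7) in each block.

Suppose that (4.2) holds for $n$. Then $|\hat z_{n+1}|\le\ell_n/4+|A|\eta\ell_n\le\ell_{n+1}$. Equation (2.8) differs from the linear equation by $-\operatorname{div}(\nu(k_t\nu+w))dt+dM$. The first term has $\|\cdot\|_{s+1}$-norm at most $K\|\nu\|(\|\nu\|+\ell_n)$. The convolution of $dM$ with $\Psi$ is bounded by integration by parts and (2.7). For small $\ell_0$, Duhamel's formula, (2.4) and a continuity argument show that on the block the two solutions differ by at most
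$$K(K_0)\big(\ell_n^2+\sqrt{\log N/N}\big).$$
At time $t_{n+1}$, the stable part of the linear solution has norm at most $K_0\ell_n/4+K\ell_n$. Choose $K_0$ large, then $\ell_0$ small and $K_1$ large. This gives (4.2) for $n+1$.

On this event, $\|\nu\|+|w|\le K\ell_n$ throughout block $n$, and $\sum_{n\le N}\ell_n^2\le K\log N$. The controls are bounded in all cases. Hence the expected integral of $\|\nu\|^2+\frac1N\sum_i|w^i|^2$ over an epoch is at most $K\log N$. An epoch lasts at least $NT_0$. Repeat epochs and apply Proposition 2.2. ∎

Below the threshold, every window of logarithmic length carries a fixed cost.

**Proposition 4.3.** *Assume (A1)–(A3) and $0\le R<h$. There are $\gamma>0$ and times $T=T_N\in\tau\mathbb N$, with $T\le K\log N$, such that for all large $N$, every control of rate $R$ and every $t_0\in\tau\mathbb N$,*
$$\mathbb E\int_{t_0}^{t_0+T}\Big(\|\nu_t\|^2+\frac1N\sum_i|w^i_t|^2\Big)dt\ge\frac{\gamma^3}4.\tag{4.3}$$

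*Proof.* Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)R<(1-\varepsilon)h$. Step 3 will provide a number $\beta>0$ depending only on $\varepsilon$ and the coefficients. Let $T$ be the least multiple of $\tau$ with $\beta\varepsilon T\ge\log N$, and put
$$\theta_t=\exp\big(-\beta(t-(1-\varepsilon)T)^+\big),\qquad\text{so that }\theta_T\le1/N.$$
The number $\gamma<1$ is chosen last. The constants $K$ below do not depend on it.

*Step 1: two populations with the same messages.* Suppose that (4.3) fails. Let $\mathcal G$ be the event that the integral in (4.3) is at most $\gamma^3$ and that $\|M_t-M_{t_0}\|\le\gamma$ throughout the window. By Markov's inequality and (2.7), $\mathbb P(\mathcal G)>1/2$.

Fix a value of the seed and of the paths up to $t_0$ for which the conditional law $P$ of the continuation solves (2.2) and satisfies $P(\mathcal G)\ge1/2$. Move $t_0$ to $0$.

On $\mathcal G$, equation (2.6) gives $\|\nu_t-\nu_r\|\le K\gamma$ for $|t-r|\le\gamma$. Every interval of length $\gamma$ contains a time $r$ with $\|\nu_r\|\le\gamma$. Thus
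$$\sup_{t\le T}\|\nu_t\|\le K\gamma\quad\text{on }\mathcal G.\tag{4.4}$$

There are $\mathcal N\le2e^{RT}$ possible sequences $a$ of messages in the window. Let $\mathcal G_a$ be the part of $\mathcal G$ on which $a$ is sent. By the Cauchy–Schwarz inequality, $\sum_aP(\mathcal G_a)^2\ge1/(4\mathcal N)$. Let $Q$ be $P\otimes P$ conditioned on $\bigcup_a\mathcal G_a\times\mathcal G_a$. Then
$$\mathcal H(Q|P\otimes P)\le RT+\log8.\tag{4.5}$$

Mark the second copy by primes, and put
$$\zeta=\nu-\nu',\qquad g^i=\operatorname{div}(w'^i\delta_{X'^i})-\operatorname{div}(w^i\delta_{X^i}),\qquad\omega=\frac1N\sum_ig^i.$$
Let $\mathbf W$ collect the $2N$ Brownian motions. By (2.8),
$$d\zeta=(\mathcal L_t\zeta+f)dt+\Gamma_t\,d\mathbf W,\qquad\zeta_0=0,\qquad f=\omega-\operatorname{div}(\nu\,k_t\zeta+\zeta\,k_t\nu').\tag{4.6}$$
The operator $\Gamma_t:\mathbb R^{2Nd}\to H$ has squared Hilbert–Schmidt norm at most $K/N$. Define the finite quantities
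$$\mathcal I=N\,\mathbb E_Q\int_0^T\theta\|\zeta\|^2dt,\qquad \mathcal J=N\,\mathbb E_Q\int_0^T\theta\|f\|_{s+1}^2dt.$$

*Step 2: the local controls barely react to $\zeta$.* We prove that
$$\mathcal J\le K\gamma(\mathcal I+T).\tag{4.7}$$

Let $P_a$ be the law of the system in which the agents receive $a$ whatever happens, and each $w^i$ is switched off when $\int_0^t|w^i|^2dr$ reaches $N$. By Girsanov's theorem, $P_a$ is well defined and agrees with $P$ up to the first time at which the two prescriptions differ. In particular $P_a=P$ on $\mathcal G_a$. Regarding the common message sequence as an additional coordinate, we get
$$Q\le4\mathcal N\sum_a\delta_a\otimes P_a\otimes P_a.\tag{4.8}$$

Define $P^\sharp_a$ like $P_a\otimes P_a$, except that all $2N$ agents feel the interaction $\frac12k_t(m^N+m'^N)$. The agents $X^i$ and $X'^i$ have the same past and use the same functional of their own paths. So $P^\sharp_a$ is invariant under the exchange of $X^i$ and $X'^i$, for each $i$ separately. This exchange changes the sign of $g^i$ and leaves the other $g^l$ unchanged.

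For $r\le T$ put, with $0/0=0$,
$$Y_r=\frac{\int_0^r\|\sum_ig^i_t\|^2dt}{4\int_0^r\sum_i\|g^i_t\|^2dt}.$$
This is a time average of $\|\sum_ig^i_t\|^2/(4\sum_i\|g^i_t\|^2)$, with weights that do not depend on the signs. Jensen's inequality and (2.5), applied to independent random signs, give $\mathbb E_{P^\sharp_a}e^{Y_r}\le3$.

Let $\eta_t\in\mathbb R^{2Nd}$ be the difference between the drifts of $P_a\otimes P_a$ and $P^\sharp_a$. Then $|\eta|^2\le KN\|\zeta\|^2$. Let $D_r$ be the density of the first law with respect to the second up to time $r$. The process $D_r^2\exp(-\int_0^r|\eta|^2dt)$ is an exponential martingale under $P^\sharp_a$. The Cauchy–Schwarz inequality therefore yields
$$\mathbb E_{P_a\otimes P_a}\exp\Big(\tfrac12Y_r-\tfrac12\int_0^r|\eta|^2dt\Big)\le\sqrt3.$$
By (4.8) and Jensen's inequality,
$$\mathbb E_QY_r\le2\log(4\sqrt3\,\mathcal N^2)+KN\,\mathbb E_Q\int_0^r\|\zeta\|^2dt.$$

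Under $Q$ we have $\int_0^T\sum_i\|g^i\|^2dt\le KN\gamma^3$. Consequently
$$N\,\mathbb E_Q\int_0^r\|\omega\|^2dt\le K\gamma^3\Big(T+N\,\mathbb E_Q\int_0^r\|\zeta\|^2dt\Big).$$
The nonincreasing weight $\theta$ is an average of indicators $\mathbf 1_{[0,r]}$, so this inequality also holds with the weight $\theta$. Finally, $\|f-\omega\|_{s+1}\le K\gamma\|\zeta\|$ by (4.4). This proves (4.7).

*Step 3: keeping the copies together costs entropy $h$ per unit time.* By (4.5), under $Q$ the process $\mathbf W$ has a drift $\psi$ with
$$\tfrac12\mathbb E_Q\int_0^T|\psi|^2dt\le RT+\log8.\tag{4.9}$$
The unstable coordinate $z=\langle\zeta,e_t\rangle$ satisfies $dz=(\Lambda z+\langle f,e_t\rangle)dt+G_t\,d\mathbf W$. By (4.4),
$$NG_tG_t^\top=\int\nabla e_t\nabla e_t^\top d(m^N_t+m'^N_t)=\Sigma_t+O(\gamma).$$

Define the periodic positive definite matrices
$$C_t=\int_t^\infty e^{-\Lambda(r-t)}\Sigma_re^{-\Lambda^\top(r-t)}dr,\qquad S_t=C_t^{-1}.$$
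From $\dot C=\Lambda C+C\Lambda^\top-\Sigma$ we obtain
$$\dot S+S\Lambda+\Lambda^\top S=S\Sigma S,\qquad\tfrac12\operatorname{tr}(S\Sigma)=h-\tfrac12\frac d{dt}\log\det C.\tag{4.10}$$
Under $Q$, the drift of $\frac N2\langle Sz,z\rangle$ is therefore
$$\tfrac N2\langle\Sigma Sz,Sz\rangle+N\big\langle Sz,\langle f,e_t\rangle\big\rangle+N\langle G^\top Sz,\psi\rangle+\tfrac N2\operatorname{tr}(SGG^\top).$$
The third term is at least
$$-\frac{1+\varepsilon}2|\psi|^2-\frac N{2(1+\varepsilon)}\big\langle(\Sigma+O(\gamma))Sz,Sz\big\rangle.$$
Since $\Sigma$ is uniformly positive definite, there is $\beta>0$ such that, for all small $\gamma$, the drift is at least
$$\beta N\langle Sz,z\rangle-KN\|f\|^2_{s+1}-\frac{1+\varepsilon}2|\psi|^2+\frac N2\operatorname{tr}(SGG^\top).$$

Now apply Itô's formula to $\frac N2\theta\langle Sz,z\rangle$. We have $\dot\theta\ge-\beta\theta$. The terminal value is at most $K$, because $z$ is bounded and $N\theta_T\le1$. The trace term is nonnegative, and we keep it only on $[0,(1-\varepsilon)T]$, where $\theta=1$. With (4.9) and (4.10), this gives
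$$\frac{\beta N}2\,\mathbb E_Q\int_0^T\theta\langle Sz,z\rangle dt+(1-\varepsilon)hT\le(1+\varepsilon)RT+K\mathcal J+K\gamma T+K.\tag{4.11}$$

*Step 4: conclusion.* For the stable part of (4.6), use (2.4), Young's convolution inequality, Itô's isometry and (4.9). Since $\theta$ is nonincreasing,
$$N\,\mathbb E_Q\int_0^T\theta\|(I-\Pi_t)\zeta\|^2dt\le K(\mathcal J+T).$$
Together with (4.11), this yields $\mathcal I\le K(\mathcal J+T)$. For small $\gamma$, (4.7) then gives $\mathcal I\le KT$ and $\mathcal J\le K\gamma T$. Returning to (4.11), we find
$$(1-\varepsilon)h\le(1+\varepsilon)R+K\gamma+K/T.$$
For small $\gamma$ and large $N$, this contradicts the choice of $\varepsilon$. ∎

We can now identify the critical rate.

**Theorem 4.4.** *Assume (A1)–(A3) and fix $R\ge0$. There are $c,K>0$, depending on $R$, such that the following hold for all large $N$ and all initial positions.*

*(i) If $R>h$, or if $h=0$, then*
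$$-KN^{-\alpha}\le V_N(R)-V\le\frac{K\log N}N.$$

*(ii) If $R<h$, then*
$$\frac c{\log N}\le V_N(R)-V\le\frac K{\log N}.$$

*Proof.* By Theorem 4.1 and Proposition 4.2, only the lower bound in (ii) remains. Let $u$ have rate $R$ and finite cost $V+\Delta$. Let $H_n\to\infty$ be horizons along which $J_{H_n}(u)/H_n\to V+\Delta$.

By (A2), the problem with cost $F-\kappa\|m-\mu_t\|^2$ has mean-field value $V$, and it satisfies (A1). Applying Proposition 3.2 to it gives
$$\kappa\varlimsup_{n\to\infty}\frac1{H_n}\mathbb E\int_0^{H_n}\|\nu\|^2dt\le\Delta+KN^{-\alpha}.$$
By Proposition 2.2,
$$\varlimsup_{n\to\infty}\frac1{H_n}\mathbb E\int_0^{H_n}\Big(\|\nu\|^2+\frac1N\sum_i|w^i|^2\Big)dt\le K\big(\Delta+KN^{-\alpha}\big).$$
By Proposition 4.3, the left side is at least $\gamma^3/(4T_N)$, and $T_N\le K\log N$. Hence $\Delta\ge c/\log N$ for large $N$, uniformly in $u$. ∎

**Remark 4.5.** For a single unstable plant, stabilization is impossible below the critical rate. Here the loss still tends to zero below that rate, but only logarithmically. In terms of the order of the loss, a broadcast of rate $R<h$ is no better than silence. Theorem 4.4 does not cover $R=h>0$ or multipliers on the unit circle. Theorem 4.1 remains valid in both cases.

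## 5. Examples

We close with a population of oscillators that is to be kept desynchronized.

**Example 5.1.** Let $d=1$, and let $a_t$ be smooth and $\tau$-periodic with mean $\bar a$. Consider
$$dX^i_t=\Big(\frac{a_t}N\sum_{l=1}^N\sin(X^l_t-X^i_t)+u^i_t\Big)dt+dW^i_t,\qquad F(m)=\Big|\int e^{\mathrm ix}m(dx)\Big|^2.$$

Assumption (A1) is clear. Since $k_t\lambda=0$ and $F(\lambda)=0$, we have $V=0$. The expansion of $F$ and the system (2.3) hold with $\mu=\lambda$, $\varphi=0$ and $F'=0$.

To check the growth condition, note that $|k_tm|^2\le KF(m)$. So every flow satisfies $\|\operatorname{div}j\|^2\le KL$. The heat semigroup decays exponentially on $H$, and hence
$$\int_0^T\|m_t-\lambda\|^2dt\le K+K\int_0^TL\,dt.$$
This proves (A2) for small $\kappa$.

The operator $\mathcal L_t$ multiplies $\cos x$ and $\sin x$ by $(a_t-1)/2$. It multiplies the modes of frequency $n\ge2$ by $-n^2/2$. Thus (A3) holds when $\bar a\ne1$, and
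$$h=(\bar a-1)^+.$$

By Theorem 4.4, if $\bar a<1$ the optimal cost is $O(\log N/N)$ without any communication. If $\bar a>1$, it is $O(\log N/N)$ for $R>\bar a-1$ and exactly of order $1/\log N$ for $R<\bar a-1$. For $a_t=2+\cos t$, the threshold is $1/\log2$ bits per unit time, independently of $N$. In particular, the upper bound of Theorem 4.1 cannot be improved under (A1).
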